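\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Multi-rotor stabilization to static hovering\\ with a rank-deficient moment matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which multi-rotor platforms with fixed, generically oriented propellers can be asymptotically stabilized to static hovering. We use the standard rigid-body model and assume a zero-moment hovering input in the interior of the actuator limits. The available stability theorems require a control moment matrix of rank three, hence at least four propellers. We replace this requirement by necessary and sufficient algebraic conditions. With rank three, stabilization is always possible. With rank two, it is possible exactly when the inertia is not symmetric about the unactuated axis. With rank one, we give an explicit test, which is exact for non-flat bodies apart from one degenerate actuation pattern that cannot occur with two propellers. In all the positive cases stabilization is global and needs arbitrarily small input variations. It is achieved by a hybrid feedback, whose existence follows from our open-loop constructions and a known general theorem. Consequently, the least number of fixed propellers is two when the heading is free and three when it is prescribed.
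\end{abstract}

\section{Introduction}\label{sec:intro}

Holding a position at rest is the basic task of a multi-rotor aerial vehicle. The amount of actuation that this task requires matters both for the design of simple platforms and for the operation of damaged ones.

For vehicles with one thrust direction and three independent moments, almost global and global controllers are available, also under saturation~\cite{Roza,Martins}. Platforms with generically oriented propellers are described by two matrices $F$ and $M$, which map the inputs to the control force and to the control moment. Michieletto, Cenedese, Zaccarian and Franchi~\cite[Theorem~1]{MCZF} proved that static hovering can be made locally asymptotically stable when $M$ has rank three on $\ker F$, that is, when every moment can be produced without force. Orelli, Mizzoni and Franchi~\cite{Orelli} recently relaxed this decoupling hypothesis. Under conditions on the gains, they proved local exponential stability in the presence of moment-induced forces, still with $\rk M=3$.

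The condition $\rk M=3$ is in fact part of the usual definition of a statically hoverable platform~\cite{MRF,Orelli}. On this basis, vehicles with three or fewer fixed propellers are regarded as unable to sustain static hovering~\cite[Proposition~3]{Hamandi}. They are flown instead in a relaxed hover, where the body keeps spinning~\cite{Mueller}.

The spacecraft literature suggests that this rank condition is too strong. Two moments generically suffice to control and to stabilize the attitude~\cite{Crouch,Krishnan,CoronKerai}. One moment can stabilize the angular velocity~\cite{Aeyels}, although it does not give small-time local controllability~\cite{Kerai}. These results do not settle the hovering problem, where every tilt accelerates the vehicle and every moment may come with a force.

The contribution of this work is to characterize the platforms for which the hovering set of~\cite{MCZF} can be asymptotically stabilized, given a hovering input interior to the actuator limits (Theorem~\ref{th:main}). The characterization is complete when $\rk M\neq1$. When $\rk M=1$, it assumes that the body is not flat and it leaves out one actuation pattern with three or more propellers (Assumption~\ref{as:one}). Within this scope there is a dichotomy: either a hybrid feedback stabilizes the set globally with arbitrarily small input variations, or no feedback stabilizes it even locally with unbounded inputs. We also characterize, for every rank, the platforms that can be stabilized with a prescribed heading (Theorem~\ref{th:pose}). The main novelty lies in the ranks two and one. In the latter case our strategy has the vehicle first acquire a slow spin, and then lose it gradually. Unlike~\cite{MCZF,Orelli}, we do not give the feedback in closed form.

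Several tools are borrowed. We use the power series expansion method and the idea of the return method~\cite[Chapters~6 and~8]{Coron}, Brammer's argument for one-sided inputs~\cite{Brammer}, small oscillatory maneuvers in the spirit of~\cite{Bullo}, and Chetaev functions. The step from open-loop inputs to feedback is due to Prieur, Goebel and Teel~\cite{PGT}.

Section~\ref{sec:prelim} collects the notation and two known facts, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} contains the conditions and the proofs. Section~\ref{sec:examples} applies them to platforms with two and three propellers, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

The attitude is a unit quaternion $q\in\mathbb S^3$ with rotation matrix $R=R(q)$, and $\otimes$ is the quaternion product. We write $|\cdot|$ for the Euclidean norm and $[a]_\times$ for the matrix of $x\mapsto a\times x$. Tuples denote column vectors.

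Consider a system $\dot z=f(z,u)$ with measurable, locally bounded inputs taking values in $\U$, and a compact set $\Z$. An \emph{$\eps$-solution} is a solution on $[0,\infty)$ that stays within distance $\eps$ of $\Z$ and converges to $\Z$. We call $\Z$ \emph{locally asymptotically controllable} (LAC) if, for every $\eps>0$, an $\eps$-solution starts from each point of some neighborhood of $\Z$. It is \emph{globally asymptotically controllable} (GAC) if, in addition, a solution converging to $\Z$ starts from every state.

\begin{fact}[\cite{PGT}, see also~\cite{GT}]\label{fact:hybrid}
Let $f$ be smooth, let the state space be an open subset of $\R^N$, and let $\U$ be compact. If $\Z$ is GAC, then some hybrid state feedback, with a discrete logic state and values in $\U$, renders $\Z$ asymptotically stable on the whole state space.
\end{fact}

\begin{fact}[{\cite{Crouch}, \cite[Chapter~4]{Jurdjevic}}]\label{fact:rec}
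Consider an analytic control-affine system on $\R^N$ whose inputs range over a ball centered at zero. Suppose that the drift is complete and has a dense set of recurrent points, and that the Lie algebra generated by the drift and the input fields has full rank everywhere. Then every state can be steered to every other state.
\end{fact}

We use Brouwer's theorem in the following form: a continuous map from the closed unit ball of $\R^N$ to $\R^N$ that differs from the identity by at most one has a zero.

\section{Dynamic Model of the Platform}\label{sec:model}

We adopt the model of~\cite{MCZF}, with any number $n\ge1$ of propellers:
\begin{equation}\label{eq:plant}
\dot p=v,\qquad m\dot v=-mge_3+RFu,\qquad
\dot q=\tfrac12\,q\otimes(0,\omega),\qquad J\dot\omega=-\omega\times J\omega+Mu .
\end{equation}
Here $p$ and $v$ are the position and velocity in the world frame, $e_3$ is the upward vertical, and $\omega$ is the angular velocity in the body frame. The constants $m$ and $g$ are positive, and the symmetric inertia matrix $J$ has eigenvalues $0<J_1\le J_2\le J_3$. A direction is \emph{principal} if it is an eigenvector of $J$. The input belongs to a set $\U\subseteq\R^n$, which may encode saturation and unidirectional thrust.

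A propeller at $p_i$, with axis $z_i$, thrust coefficient $c_{f_i}$ and signed drag coefficient $c_{\tau_i}$, contributes the columns
\begin{equation}\label{eq:columns}
c_{f_i}z_i\qquad\text{and}\qquad c_{f_i}\,p_i\times z_i+c_{\tau_i}z_i
\end{equation}
to $F$ and $M$, respectively. The analysis below applies to arbitrary $F,M\in\R^{3\times n}$.

\section{Stabilizability along a Zero-moment Direction}\label{sec:main}

Given a reference position $p_r$ and a unit vector $d$ in the body frame, the static hovering set is
\[
\Z_0:=\{(p,v,q,\omega)\;|\;p=p_r,\ v=0,\ \omega=0,\ R(q)d=e_3\}.
\]

\begin{problem}\label{prob}
Decide whether some state feedback with values in $\U$, possibly dynamic, time-varying or hybrid, renders $\Z_0$ asymptotically stable for~\eqref{eq:plant}.
\end{problem}

Stability is understood in the sense of Lyapunov. The closed-loop motions of a stabilizing controller, suitably initialized, provide $\eps$-solutions of~\eqref{eq:plant}. Hence the answer is negative whenever $\Z_0$ is not LAC.

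\subsection{Main Assumptions and Actuation Conditions}

The first assumption makes $\Z_0$ a set of equilibria and leaves some control margin.

\begin{assumption}\label{as:hover}
There is $\bar u$ in the interior of $\U$ such that $M\bar u=0$ and $F\bar u=mg\,d$.
\end{assumption}

For $\U=\R^n$ this says that $d$ is a zero-moment direction in the sense of~\cite{MRF,MCZF}. The second assumption concerns rank one only.

\begin{assumption}\label{as:one}
If $\rk M=1$, then (i) $J_3<J_1+J_2$, and (ii) $d$ is principal or $\dim F(\ker M)\neq2$.
\end{assumption}

Item (i) holds for every body whose mass is not contained in a plane, and it is used only for sufficiency. Item (ii) is automatic for $n=2$, and it is used only for the necessity of item (c) below.

We will show that Problem~\ref{prob} has a positive answer exactly when one of the following conditions holds.
\begin{itemize}
\item[(C1)] $\rk M=3$.
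\item[(C2)] $\rk M=2$, and $J$ is not invariant under all rotations about the normal to $\im M$.
\item[(C3)] $\im M=\spn\{a\}$ with $|a|=1$, and, setting $J_*:=|Jd|^2/(d^\top Jd)$,
\begin{itemize}
\item[(a)] $a^\top d=a^\top Jd=0$ and $a$ is not principal;
\item[(b)] $J_*\neq J_2$;
\item[(c)] either $d$ is principal, or there is $u_a\in\R^n$ such that $Mu_a=a$ and $Fu_a$ is a nonnegative multiple of
\[
e_*:=J^{-1}\big(Jd\times(J^{-1}a-a/J_*)\big).
\]
\end{itemize}
\end{itemize}
The hypothesis of~\cite{MCZF} implies (C1) and Assumption~\ref{as:hover} with $\U=\R^n$, by Propositions~1 and~2 of that paper.

\subsection{Error dynamics}\label{sec:error}

Let $K:=J^{-1}$ and $h:=J\omega$, so that $\dot h=h\times Kh+Mu$. If $\rk M$ is one or two, we choose a right-handed orthonormal body frame $(b_1,b_2,b_3)$ in which $\im M$ is $\spn\{b_1\}$ or $\spn\{b_1,b_3\}$, respectively, and
\[
K=\begin{bmatrix}K_{11}&\alpha&0\\ \alpha&K_{22}&\beta\\ 0&\beta&K_{33}\end{bmatrix},\qquad \alpha\ge0 .
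\]
For rank one, take $b_1=a$ and $b_3$ orthogonal to $a$ and $Ka$. For rank two, diagonalize the quadratic form of $K$ on $\im M$. Define
\[
\kappa:=K_{11}-K_{33},\qquad \mu:=K_{22}-K_{11},\qquad \nu:=\kappa(\kappa+\mu)-\alpha^2,\qquad k:=Kb_1 .
\]
Writing $h=(s,y,r)$ and $Q_0(s,y):=\alpha(s^2-y^2)+\mu sy$, we obtain
\begin{align}
\dot y&=\kappa rs+\alpha ry-\beta sy,\label{eq:y}\\
\dot r&=\beta sr+Q_0(s,y)+b_3^\top Mu.\label{eq:r}
\end{align}
The last term vanishes for rank one. For rank two, (C2) means that $(\kappa,\alpha,\beta)\ne0$.

\begin{lemma}\label{lem:coord}
Let $\rk M=1$. Item (a) holds if and only if $\alpha>0$ and $Kb_3=\Omega d$ for some $\Omega\neq0$. In that case $d$ is principal if and only if $\beta=0$, we have $\Omega e_*=K(-\alpha,\kappa,0)$, and (b) is equivalent to
\begin{equation}\label{eq:b}
\kappa\ne0\quad\text{and}\quad(\beta\neq0\ \text{ or }\ \nu>0).
\end{equation}
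\end{lemma}
\begin{proof}
The axis $a$ is not principal exactly when $\alpha>0$. Then $Jd$ is orthogonal to $a$ and $Ka$ exactly when it is parallel to $b_3$. This proves the first claim. It also gives $J_*=1/K_{33}$, the criterion for $d$ to be principal, and the formula for $e_*$.

Item (b) now says that $K_{33}$ is not the middle eigenvalue of $K$. If $\beta\ne0$, then $K_{33}$ lies strictly between the extreme eigenvalues and $\det(K-K_{33}I)=-\kappa\beta^2$, so (b) means $\kappa\neq0$. If $\beta=0$, then $K_{33}$ is an eigenvalue and $\nu$ is the product of its differences from the other two. So (b) means $\nu>0$, which forces $\kappa\ne0$.
\end{proof}

For rank one we also need the translational errors. Fix $u_a$ with $Mu_a=a$, chosen as in (c) when possible, and let $c:=Fu_a/m$. We parametrize the input by two scalars,
\begin{equation}\label{eq:input}
u=(1+\varphi/g)\,\bar u+\tau u_a .
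\end{equation}
Since $\dot s=b_1^\top(h\times\omega)+\tau$, we may regard $\dot s$ as an input in place of $\tau$. The variables
\[
\Gamma:=R^\top e_3,\qquad w:=R^\top v-cs,\qquad \xi:=R^\top(p-p_r)
\]
satisfy
\begin{align}
\dot\Gamma&=\Gamma\times\omega,\label{eq:Gamma}\\
\dot w&=(w+cs)\times\omega-g(\Gamma-d)+\varphi d-c\,b_1^\top(h\times\omega),\label{eq:w}\\
\dot\xi&=\xi\times\omega+w+cs,\label{eq:xi}
\end{align}
where $b_1^\top(h\times\omega)=-\beta r^2+O\big((|s|+|y|)|h|\big)$. The subscript $\perp$ denotes orthogonal projection onto $d^\perp$, and $\gamma:=\Gamma_\perp$ is a coordinate for $\Gamma$ near $d$. Near $\Z_0$, the norm of the \emph{reduced state} $(s,y,r,\gamma,w,\xi)$ is comparable to the distance from $\Z_0$.

\subsection{Steering scheme with two or three moments}

We begin with a version of the power series expansion method. Consider a smooth system $\dot z=f(z,u)$ near the origin of $\R^N$, with $f(0,0)=0$ and linearization $(A,B)$. A \emph{loop} is a bounded input $\sigma$ on a compact interval whose linear response $z^\sigma$, started at zero, ends at zero.

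\begin{lemma}\label{lem:second}
Let $A$ be nilpotent. Suppose that the left kernel of $[A\ B]$ is either trivial, or spanned by a vector $\lambda$ such that $\lambda^\top f(z,u)=\Pi(z)+O(|z|^3)$, where $\Pi$ is a quadratic form and $\int\Pi(z^\sigma)$ takes both signs on loops. Then there are $T\ge1$, loops $\sigma_\zeta$ and bounded inputs $\tilde\sigma_\zeta$ on $[0,T]$, continuous in $\zeta\in\R^N$ for the uniform norm, such that $\eta\sigma_\zeta+\eta^2\tilde\sigma_\zeta$ steers $\eta^2z_0$ to
\begin{equation}\label{eq:second}
\eta^2\big(e^{AT}z_0+\zeta\big)+O(\eta^3)
\end{equation}
as $\eta\to0$, uniformly for bounded $z_0$ and $\zeta$. The trajectory is $O(\eta)$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a loop on $[0,T]$. Expanding in $\eta$, the input $\eta\sigma+\eta^2\tilde\sigma$ steers $\eta^2z_0$ to
\[
\eta^2\Big(e^{AT}z_0+P(\sigma)+\int_0^Te^{A(T-t)}B\tilde\sigma\,dt\Big)+O(\eta^3),\qquad
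P(\sigma):=\int_0^Te^{A(T-t)}f_2(z^\sigma,\sigma)\,dt,
\]
where $f_2$ is the quadratic part of $f$. The term containing $\tilde\sigma$ ranges over the controllable subspace $\mathcal C$. If the left kernel is trivial, then $\mathcal C=\R^N$ by the Hautus test, and we take $\sigma_\zeta=0$.

Otherwise $\lambda^\top P(\sigma)=\int\Pi(z^\sigma)$. Take two loops on which this number has opposite signs, and pad them with zeros to a common length $T_0\ge1$. Let $\sigma^j$ be the first for even $j$ and the second for odd $j$. We claim that $\mathcal C$ and the vectors $P_j:=e^{jT_0A}P(\sigma^j)$, $j\ge0$, generate $\R^N$ as a convex cone. If not, some $\ell\neq0$ annihilates $\mathcal C$ and satisfies $\ell^\top P_j\ge0$ for all $j$. Let $i$ be the largest index with $\ell^\top A^i\ne0$. This row annihilates $A$ and $B$, so it is a nonzero multiple of $\lambda^\top$. For large $j$ the sign of $\ell^\top P_j$ is that of $\ell^\top A^iP(\sigma^j)$, which alternates. This proves the claim.

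Represent the coordinate vectors and their opposites in this cone, and split the coordinates of $\zeta$ into positive and negative parts. This gives $\zeta=\tilde\zeta+\sum_{j=0}^{\bar\jmath}\rho_jP_j$ for a fixed $\bar\jmath$, with $\tilde\zeta\in\mathcal C$ and $\rho_j\ge0$ continuous in $\zeta$. Let $\sigma_\zeta$ be the concatenation of the loops $\sqrt{\rho_j}\,\sigma^j$ in order of decreasing $j$, so that $P(\sigma_\zeta)=\sum\rho_jP_j$. Finally, choose $\tilde\sigma_\zeta$ linear in $\tilde\zeta$ and producing $\tilde\zeta$.
\end{proof}

\begin{proposition}\label{prop:two}
Under Assumption~\ref{as:hover} and (C1) or (C2), each point $z_r\in\Z_0$ is LAC, and so is $\Z_0$.
\end{proposition}
\begin{proof}
The second claim follows from the first by taking a union of neighborhoods. Let $u=(1+\varphi/g)\bar u+M^\dagger\tau$ with $\tau\in\im M$, which is admissible for small $(\varphi,\tau)$. Write $R=R_r\exp[\theta]_\times$, where $R_r$ is the attitude of $z_r$, and express position and velocity in the frame $R_r$. The linearization at $z_r$ is
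\[
\dot p=v,\qquad \dot v=g\,\theta\times d+\varphi d+FM^\dagger\tau/m,\qquad\dot\theta=Kh,\qquad\dot h=\tau,
\]
and its state matrix is nilpotent. A vector $(\lambda_p,\lambda_v,\lambda_\theta,\lambda_h)$ lies in the left kernel exactly when
\begin{equation}\label{eq:kernel}
\lambda_p=\lambda_v=0,\qquad \lambda_\theta^\top Kh=0\ \text{ for all states }h,\qquad\lambda_h\perp\im M .
\end{equation}
Let $\mathcal T$ be the space of twelfth derivatives of smooth compactly supported functions. Since $e^{At}$ is a polynomial of degree less than twelve, inputs with components in $\mathcal T$ are loops. Thus, for rank two, either of the pairs $(s,r)$ and $(\int s,r)$ can be prescribed in $\mathcal T^2$ along the response to a loop.

\emph{Case 1: (C1), or (C2) with $\kappa\ne0$.} Under (C1) the left kernel is trivial. Under (C2) it is spanned by the coordinate $y$, which vanishes along linear responses. By~\eqref{eq:y} we have $\int\Pi=\kappa\int rs$, and the choices $r=\pm s$ give both signs. So Lemma~\ref{lem:second} applies. Given $\eps$, fix $\eta$ so small that, starting from $z_r$ with $|\zeta|\le1$, the inputs are admissible, the trajectories stay within $\eps/2$, and $\zeta\mapsto z(T)/\eta^2$ is within $1/2$ of the identity. By continuous dependence and Brouwer's theorem, every state close enough to $z_r$ can be steered exactly to $z_r$ while staying within $\eps$.

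\emph{Case 2: (C2) with $\kappa=0$.} Rotating the frame about $b_2$, we may assume $\beta=0$ and $\alpha>0$. Then
\begin{equation}\label{eq:hess}
\dot y=\alpha ry ,
\end{equation}
so the manifold $y=0$ is invariant and cannot be reached in finite time. We first construct small closed trajectories in it along which $\int r<0$.

On this manifold $\omega=sk+K_{33}rb_3$, with $k\perp b_3$. In the orthonormal frame $(k/|k|,\,b_3\times k/|k|,\,b_3)$ its components are $(\omega_1,0,\omega_3)=(|k|s,0,K_{33}r)$. The roll, pitch and yaw angles of $R_r^\top R$ in that frame obey
\[
\dot\vartheta_1=\omega_1+\omega_3\cos\vartheta_1\tan\vartheta_2,\qquad
\dot\vartheta_2=-\omega_3\sin\vartheta_1,\qquad
\dot\vartheta_3=\omega_3\frac{\cos\vartheta_1}{\cos\vartheta_2}.
\]
For the restricted system $h$ ranges over $\im M$. By~\eqref{eq:kernel}, its left kernel is spanned by $\vartheta_2$, with $\Pi=-\omega_3\vartheta_1$. The choices $\omega_3=\pm\vartheta_1\in\mathcal T$ show that Lemma~\ref{lem:second} applies to it.

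For a loop $\sigma$, let $\mathcal I(\sigma):=\int\omega_3\vartheta_1^2$ along the linear response. Take $\vartheta_1\in\mathcal T\setminus\{0\}$ and let $\omega_3$ be the twelfth derivative of $\vartheta_1^2$. Six integrations by parts show that the corresponding loop $\hat\sigma$ has $\mathcal I(\hat\sigma)>0$. Both inputs $\pm\eta\hat\sigma$ steer the origin to $\eta^2P(\hat\sigma)+O(\eta^3)$. By~\eqref{eq:second} and Brouwer's theorem, we can then return exactly to the origin using some $\zeta=\hat\zeta+O(\eta)$, where $\hat\zeta:=-e^{AT}P(\hat\sigma)$ does not depend on the sign. Along these closed trajectories $\int\dot\vartheta_3=0$ and $\vartheta_2=O(\eta^2)$, hence
\[
\int\omega_3=\int\omega_3\Big(1-\frac{\cos\vartheta_1}{\cos\vartheta_2}\Big)
=\frac{\eta^3}{2}\big(\pm\mathcal I(\hat\sigma)+\mathcal I(\sigma_{\hat\zeta})+o(1)\big).
\]
This is nonzero for at least one sign. Moreover, \eqref{eq:plant} is invariant under reversing time together with the signs of $v$ and $\omega$. So there are arbitrarily small closed trajectories through $z_r$, with arbitrarily small $(\varphi,\tau)$, on which $\int r<0$.

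Now write the full state as $(z,y)$, where $z$ collects the other eleven coordinates, and fix $\eps$. As in Case~1, every state $(z,y)$ in some neighborhood $\mathcal N$ of the origin can be steered within $\eps$ to a state $(0,y')$. By~\eqref{eq:hess}, $|y'|\le C|y|$ with $C$ independent of the state. Take a closed trajectory as above, of size at most $\eps/2$, and repeat it until $\exp(\alpha\int r)<1/(2C)$. For $|y|$ below some $\delta(\eps)>0$, the same input steers $(0,y)$ into $\mathcal N$, stays within $\eps$, and multiplies $|y|$ by at most $1/(2C)$. Together, the two maneuvers take $(0,y)$ to $(0,y')$ with $|y'|\le|y|/2$, and they last at least one time unit. Repeat this cycle until $|y|<\delta(\eps/2)$, then use the cycle for $\eps/2$, and so on. This yields an $\eps$-solution from every state near $z_r$.
\end{proof}

\subsection{Steering scheme with one moment}

Throughout this subsection we assume (C3), Assumption~\ref{as:hover} and $J_3<J_1+J_2$. The scheme has two phases, and we describe the last one first. It uses the gyroscopic coupling of a slow spin to regulate the other variables while that spin decays.

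\begin{lemma}\label{lem:down}
There is a continuous curve of reduced states $z_*(r)$, parametrized by their component $r>0$, on which
\begin{equation}\label{eq:curve}
(s,y)=O(r^3),\qquad\gamma=O(r^2),\qquad (w,\xi)=O(r),
\end{equation}
with the following property. For every $\eps>0$ and all small enough $r>0$, an $\eps$-solution starts from each point of a neighborhood of $z_*(r)$.
\end{lemma}
\begin{proof}
For $r>0$ set
\[
s=r^3S,\qquad y=r^3Y,\qquad\gamma=r^2G,\qquad w=rW,\qquad\varphi=r^2\Phi,
\]
and let a prime denote $r^{-1}d/dt$. Since $\omega=\Omega rd+K(s,y,0)$, equations \eqref{eq:y}, \eqref{eq:r} and \eqref{eq:Gamma}--\eqref{eq:xi} give
\begin{equation}\label{eq:rprime}
r'=r^3\big(\beta S+r^2Q_0(S,Y)\big)
\end{equation}
and, up to errors that are $O(r^2)$ on bounded sets,
\begin{equation}\label{eq:scaled}
\begin{aligned}
Y'&=\kappa S+\alpha Y, & G'&=d\times\big(K(S,Y,0)-\Omega G\big),\\
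W'&=\Omega W\times d-gG+\Phi d+\beta c,\qquad & \xi'&=\Omega\,\xi\times d+W .
\end{aligned}
\end{equation}
We view~\eqref{eq:scaled} as an affine system with state $X=(S,Y,G,W,\xi)$ and input $(S',\Phi)$. Its linear part $(A,B)$ is controllable, as shown in the Appendix.

The affine system has an equilibrium $X_0$, with input $(0,\Phi_0)$, such that $W_0=\xi_0=0$ and $\beta S_0\le0$. If $\beta=0$, take $X_0=0$ and $\Phi_0=0$. Otherwise $c=\chi e_*$ with $\chi\ge0$, and by Lemma~\ref{lem:coord} we can take
\[
(S_0,Y_0)=\frac{\beta\chi}{g}(-\alpha,\kappa),\qquad G_0=\frac\beta g\,c_\perp,\qquad\Phi_0=-\beta\,d^\top c .
\]
There is also $X_1\in\ker A$ with $(S_1,Y_1)=\pm(\alpha,-\kappa)$, because $\Omega\ne0$ allows us to solve successively for $G_1,W_1,\xi_1\in d^\perp$. If $\beta\ne0$, we choose the sign so that $\beta S_1<0$. Define $z_*(r)$ by $X=X_0+rX_1$. Then~\eqref{eq:curve} holds.

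Let $E:=X-X_0-rX_1$ and apply $(S',\Phi)=(0,\Phi_0)+HE$, with $A+BH$ Hurwitz. Then $E'=(A+BH)E+O(r^2)$. In a suitable inner-product norm there are $C_1,C_2>0$ such that
\[
\|E\|'\le-C_1\|E\|+C_2r^2
\]
for $0<\|E\|\le1$ and small $r$. Consider the open set where $0<r<r_0$ and $\|E\|<2C_2r^2/C_1$. On it, \eqref{eq:rprime} and the identity $Q_0(\alpha,-\kappa)=-\alpha\nu$ give
\[
r'\le r^4\big(\beta S_1+O(r)\big)\quad\text{if }\beta\ne0,\qquad\quad
r'=r^7\big(-\alpha\nu+O(r)\big)\quad\text{if }\beta=0 .
\]
For small $r_0$ both right-hand sides are negative, the second by~\eqref{eq:b}. Where $\|E\|=2C_2r^2/C_1$ we have $\|E\|'\le-C_2r^2$, whereas $(r^2)'=O(r^4)$. Also, $r'=O(r^3)$ keeps $r$ positive. So the set is forward invariant and $r$ decreases to zero as the scaled time tends to infinity. The true time then tends to infinity as well. The reduced state is $O(r)$ and $(\varphi,\tau)=O(r^2)$, so these are admissible $\eps$-solutions when $r_0$ is small.
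\end{proof}

The first phase must reach this curve from rest. It uses short oscillations of $s$, which change $r$ at second order and $y$ at third order. Long pauses between them allow the changes in $y$ to act on the tilt and on the position.

\begin{lemma}\label{lem:up}
For all $\eps,r_0>0$, some admissible input steers the zero reduced state to $z_*(r)$, for some $r\in(0,r_0)$, while staying within $\eps$ of $\Z_0$.
\end{lemma}
\begin{proof}
We now use capital letters for the auxiliary system on $[0,1]$
\[
G'=d\times K(S,Y,0),\qquad W'=-gG+\Phi d,\qquad\Xi'=W,
\]
with zero initial state, where primes are ordinary derivatives. The inputs $S$ and $\Phi$ are smooth with $S(0)=0$, and $Y$ is a step function with $Y(0)=0$ and jumps in $(0,1)$. Since $Kb_3=\Omega d$, the map $(S,Y)\mapsto d\times K(S,Y,0)$ is onto $d^\perp$, so this chain of integrators is controllable. Inputs of the stated type with prescribed $S(1)$ and $Y(1)$ are dense in $L^1$. Hence the linear map from the inputs to $\zeta:=(S,Y,G,W,\Xi)(1)\in\R^{10}$ has dense range, and so it is onto. Fix a linear right inverse and let $|\zeta|\le1$. The jumps of $Y$ then occur at finitely many fixed times $\bar t_i$, and their sizes $j_i$ are linear in $\zeta$.

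Choose a smooth $\psi$ supported in $(0,1)$ such that
\begin{equation}\label{eq:psi}
-\kappa\alpha\int\psi''(\psi''')^2=1 .
\end{equation}
To see that one exists, note that $\psi''=\cos t+\cos2t$ gives $\psi''(\psi''')^2$ the mean value $3/4$. It suffices to cut off this periodic $\psi$ outside many periods and to rescale time and amplitude.

For small $\eta>0$ put $t_i=\bar t_i/\eta^2$, and append the pairs $(0,1)$ and $(1,-1)$ to the list $(t_i,j_i)$. On $[0,\eta^{-2}]$ impose
\[
s=\dot\theta+\eta^9S,\qquad\varphi=\eta^7\Phi,\qquad\theta(t):=\eta^3\sum_ij_i^{1/3}\psi''(t-t_i),
\]
where capital letters are evaluated at $\eta^2t$. The intervals $(t_i,t_i+1)$ are disjoint and their union $\mathcal B$ has bounded length. Outside $\mathcal B$, the function $\theta$ and its first two primitives vanish. All the following estimates are uniform in $t$ and $\zeta$.

\emph{Angular momentum.} Let $x=(y,r)$. We have $\int|s|=O(\eta^3)$ and $\int_0^ts^2=\int_0^t\dot\theta^2+O(\eta^{12})$. Moreover $|\dot x|\le C\big(s^2+(|s|+|x|)|x|\big)$. As long as $|x|\le\eta^5$, Gronwall's inequality gives $x=O(\eta^6)$, so this bound holds on the whole interval. Integrating~\eqref{eq:y} and~\eqref{eq:r} now gives
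\[
y=O(\eta^9),\qquad r=\alpha\int_0^t\dot\theta^2+O(\eta^9).
\]
Thanks to the appended pairs, the final value of $r$ lies between two positive multiples of $\eta^6$. Substituting once more in~\eqref{eq:y} and integrating by parts, we get
\[
y=\kappa\alpha\Big(\theta\int_0^t\dot\theta^2-\int_0^t\theta\dot\theta^2\Big)+O(\eta^{12}).
\]
By~\eqref{eq:psi}, $y=\eta^9Y+O(\eta^{12})$ outside $\mathcal B$.

\emph{Tilt.} The vector $\hat\Gamma:=e^{\theta[k]_\times}\Gamma$ satisfies
\[
\dot{\hat\Gamma}=e^{\theta[k]_\times}\Big(\Gamma\times\big(K(\eta^9S,y,0)+\Omega rd\big)\Big).
\]
The right-hand side is $O\big(\eta^9+\eta^6(|\hat\Gamma-d|+|\theta|)\big)$, so $\hat\Gamma-d=O(\eta^7)$ by Gronwall's inequality. The term containing $r$ therefore has integral $O(\eta^9)$, and $\hat\Gamma-d=\eta^7G+O(\eta^9)$. It follows that
\[
\Gamma-d=\eta^7G-\theta\,k\times d+O(\theta^2+\eta^9).
\]

\emph{Translation.} We have $\int|\omega|=O(\eta^3)$ and $\int|h|^2=O(\eta^6)$. The term $w\times\omega$ in~\eqref{eq:w} does not change $|w|$, so $w=O(\eta^3)$, and this term has integral $O(\eta^6)$. Hence
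\[
w=\eta^5W+g\Big(\int_0^t\theta\Big)k\times d+O(\eta^6).
\]
In the same way \eqref{eq:xi} gives $\xi=O(\eta^3)$, and then $\xi=\eta^3\Xi+O(\eta^4)$ outside $\mathcal B$.

At the final time we have thus proved that
\[
\big(\eta^{-9}s,\ \eta^{-9}y,\ \eta^{-7}\gamma,\ \eta^{-5}w,\ \eta^{-3}\xi\big)=\zeta+O(\eta).
\]
By~\eqref{eq:curve} and $r=O(\eta^6)$, the same scaled components of $z_*(r)$ are $O(\eta)$. The scaled difference is continuous in $\zeta$, so it vanishes for some $\zeta$ by Brouwer's theorem. The reduced state and $(\varphi,\tau)$ are $O(\eta^3)$ throughout, and it remains to take $\eta$ small.
\end{proof}

\begin{proposition}\label{prop:one}
Under Assumption~\ref{as:hover}, (C3) and $J_3<J_1+J_2$, the set $\Z_0$ is LAC.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:up} with $\eps/2$ and a small $r_0$. By continuous dependence, the same input steers every state close enough to $\Z_0$, within $\eps$, into the neighborhood provided by Lemma~\ref{lem:down}.
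\end{proof}

\subsection{Necessity of the conditions}

\begin{proposition}\label{prop:nec}
Let $\U=\R^n$, and let Assumptions~\ref{as:hover} and~\ref{as:one}(ii) hold. If $\Z_0$ is LAC, then one of (C1)--(C3) holds.
\end{proposition}
\begin{proof}
If $M=0$, then $|h|$ is conserved. If $\rk M=2$ and (C2) fails, then $y$ is conserved. Both contradict LAC, so we may assume $\rk M=1$. Write $x=(y,r)$ and $\dot x=Q(h)$, where $Q$ is the quadratic map in~\eqref{eq:y}--\eqref{eq:r}, and let $\bar h:=Jd$. We consider $\eps$-solutions with $\eps\to0$. The constants below depend only on the platform.

\emph{Step 1: $\alpha>0$.} If $\alpha=0$, a rotation of the frame about $b_1$ gives $\beta=0$. Then $\dot y=\kappa rs$ and $\dot r=\mu sy$. So $\mu y^2-\kappa r^2$ is conserved, and so is $y$ when $\mu=\kappa=0$. This contradicts LAC.

\emph{Step 2: $\bar h$ is not parallel to $b_1$, and the first component of $Q(\bar h)$ is zero.} Suppose not. Since $Q(b_1)=(0,\alpha)$, some $\ell\in\R^2$ satisfies $\ell^\top Q(b_1)>0$ and $\ell^\top Q(\bar h)>0$. For $\Lambda\in\R^{3\times2}$, the function $V:=\ell^\top x+(\Gamma-d)^\top\Lambda x$ obeys
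\[
\dot V=\ell^\top Q(h)+(d\times Kh)^\top\Lambda x+O(\eps|h|^2).
\]
The components of $d\times Kh$ span the linear forms that vanish at $\bar h$, and those of $x$ span the linear forms that vanish at $b_1$. If $\bar h$ is parallel to $b_1$, we make the second term a large multiple of $|x|^2$. Otherwise, use coordinates $\zeta_1,\zeta_2,\zeta_3$ in a basis that starts with $b_1,\bar h$. The second term can then be any combination of $\zeta_1\zeta_2$, $\zeta_1\zeta_3$, $\zeta_2\zeta_3$ and $\zeta_3^2$, while $\zeta_1^2$ and $\zeta_2^2$ have positive coefficients in the first term. In both cases some $\Lambda$ makes the sum positive definite. So $V$ is nondecreasing along $\eps$-solutions. This is impossible, because $V\to0$ and we may start with $V>0$.

\emph{Step 3: $\bar h_2=0$, and every $\eps$-solution with $y(0)=\eps r(0)>0$ satisfies}
\begin{equation}\label{eq:cone}
|y|<\eps^{1/4}r\qquad\text{for all }t\ge0 .
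\end{equation}
Such solutions exist by LAC. Put $\varrho=\sqrt\eps$. Call $[t_0,t_1]$ a \emph{window} if $\int_{t_0}^{t_1}|x|\le\varrho$, and a \emph{full window} if equality holds. On a window let $\theta(t)=\int_{t_0}^ts$ and $\bar x=\max|x|$. The derivative of $e^{\theta[k]_\times}\Gamma$ is $O(|x|)$, so $e^{\theta[k]_\times}d-d=O(\varrho)$. By Step~2, $k$ is not parallel to $d$. Since $\theta$ is continuous and starts at zero, it follows that $\theta=O(\varrho)$.

We have $\dot x=(0,\alpha s^2)+sLx+O(|x|^2)$ for a constant matrix $L$. Integrating the derivative of $e^{-\theta L}x$ gives
\[
x(t_1)-x(t)=\Big(0,\ \alpha\int_t^{t_1}s^2\Big)+O\Big(\varrho\bar x+\varrho\int_t^{t_1}s^2\Big),\qquad t\in[t_0,t_1].
\]
Thus $\int s^2=O(\bar x)$, the error is $O(\varrho\bar x)$, and $r(t)\le r(t_1)+C\varrho\bar x$. If $|y|\le r$ on the window, then $\bar x\le\sqrt2\max r$, and we conclude that
\begin{equation}\label{eq:window}
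\bar x\le2r(t_1),\qquad|y(t)-y(t_1)|\le C\varrho\,r(t_1).
\end{equation}
Next, $s$ does not appear in
\begin{equation}\label{eq:kGamma}
\frac{d}{dt}\,k^\top\Gamma=\Gamma^\top\big(K(0,y,r)\times k\big)=(\bar h_2r-\bar h_3y)\det K+O(|\Gamma-d|\,|x|).
\end{equation}
So on every window
\begin{equation}\label{eq:average}
\int(\bar h_2r-\bar h_3y)=O(\eps).
\end{equation}

Let $T\le\infty$ be the first time at which the inequality in~\eqref{eq:cone} fails. For a window $[0,t_1]$ with $t_1\le T$, \eqref{eq:window} gives $r(t_1)\ge r(0)/2$ and $|y(t_1)|\le C\varrho\,r(t_1)<\eps^{1/4}r(t_1)$. Hence a full window starting at zero ends before $T$. On it $\int r\ge\varrho/2$ and $\int|y|=O(\eps)$, so~\eqref{eq:average} gives $\bar h_2=O(\varrho)$. As $\eps$ is arbitrary, $\bar h_2=0$, and then $\bar h_3\ne0$ by Step~2.

If $T$ were finite, we could take a full window ending at $T$. There $|y(T)|=\eps^{1/4}r(T)$. By~\eqref{eq:window}, $y$ would have constant sign on this window, with $|y|\ge\eps^{1/4}|x|/4$. Then $|\int y|\ge\eps^{3/4}/4$, contrary to~\eqref{eq:average}. This proves~\eqref{eq:cone}. The remaining steps use these solutions.

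\emph{Step 4: (a) and (b) hold.} If $\kappa=0$, then $y$ stays positive by~\eqref{eq:y}, and by~\eqref{eq:cone}
\[
\frac{d}{dt}(yr)=y\big(\alpha(r^2+s^2-y^2)+\mu sy\big)\ge0 .
\]
This contradicts convergence, so $\kappa\ne0$. Steps~2 and~3 give $\kappa\bar h_1\bar h_3=0$, so $\bar h$ is parallel to $b_3$. By Lemma~\ref{lem:coord}, (a) holds. If $\beta=0$ and $\nu\le0$, then
\[
\frac{d}{dt}\big(\kappa^2r^2+(\kappa^2+\alpha^2-\nu)y^2\big)=2\alpha r\big((\kappa s+\alpha y)^2-\nu y^2\big)\ge0,
\]
which again contradicts convergence. So~\eqref{eq:b} holds.

\emph{Step 5: (c) holds.} This is immediate if $\beta=0$ or $F(\ker M)=\R^3$. By Assumption~\ref{as:one}(ii), we may thus suppose that $\beta\neq0$ and $F(\ker M)=\spn\{d\}$. Every input then has the same force and moment as an input of the form~\eqref{eq:input}, so \eqref{eq:w} and \eqref{eq:xi} apply. Let
\[
D:=\frac{s^2+y^2}{r}+r|\gamma|^2+r^3 .
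\]
The quantities $r(|s|+|y|)$, $|\gamma|(|s|+|y|)$, $r^2|\gamma|$ and $\dot r$ are all $O(D)$. Using this and~\eqref{eq:cone}, we compute
\begin{align}
\tfrac{d}{dt}(r^2\xi)&=r^2w+O(\eps D),\label{eq:n1}\\
\tfrac{d}{dt}(rw_\perp)&=\Omega r^2w\times d-gr\gamma+\beta r^3c_\perp+O(\eps D),\label{eq:n2}\\
\dot\gamma&=d\times\big(K(s,y,0)-\Omega r\gamma\big)+O\big(|\gamma|(|s|+|y|)\big),\label{eq:n3}\\
\tfrac{d}{dt}(y/r)&=\kappa s+\alpha y+O(|sy|/r)+O(\eps^{1/4}D).\label{eq:n4}
\end{align}
For two functions of time, write $f_1\simeq f_2$ if
\[
\Big|\int_0^t(f_1-f_2)\Big|\le o(1)\Big(1+\int_0^tD\Big)\qquad\text{for all }t\ge0,
\]
where $o(1)$ tends to zero with $\eps$, uniformly in $t$ and in the solution. In particular, the derivative of a uniformly small quantity is $\simeq0$.

By~\eqref{eq:n2} and~\eqref{eq:n3}, the derivative of $rw^\top\gamma$ is $-gr|\gamma|^2+O(\eps D)$. Hence $r|\gamma|^2\simeq0$, and the Cauchy--Schwarz inequality gives $|\gamma|(|s|+|y|)\simeq0$. By~\eqref{eq:kGamma} and~\eqref{eq:n4},
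\[
\frac{d}{dt}\Big(k^\top(\Gamma-d)\,\frac yr\Big)=-\bar h_3\det K\,\frac{y^2}{r}+O\big(|\gamma|(|s|+|y|)\big)+O(\eps D).
\]
Hence $y^2/r\simeq0$, and then $|sy|/r\simeq0$, again by Cauchy--Schwarz. All the error terms in \eqref{eq:n1}--\eqref{eq:n4} are therefore negligible, and these equations give in turn
\[
r^2w\simeq0,\qquad gr\gamma\simeq\beta r^3c_\perp,\qquad \big(K(s,y,0)\big)_\perp\simeq\Omega r\gamma,\qquad\alpha y\simeq-\kappa s .
\]
Together with Lemma~\ref{lem:coord}, they imply
\begin{equation}\label{eq:balance}
\beta s\,(e_*)_\perp\simeq-\frac{\alpha\beta^2}{g}\,r^3c_\perp .
\end{equation}
Note that $(e_*)_\perp\ne0$, because $(-\alpha,\kappa,0)$ is not parallel to $b_3$.

Suppose that (c) fails. Since multiples of $\bar u$ can be added to $u_a$, the vector $c_\perp$ is not a nonnegative multiple of $(e_*)_\perp$. So some linear form is positive on $(e_*)_\perp$ and negative on $c_\perp$. Applying it to~\eqref{eq:balance} gives $\beta s\simeq C_0r^3$ with $C_0>0$. By~\eqref{eq:r},
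\[
\frac{d}{dt}\log r\simeq C_0r^3+\alpha\frac{s^2}{r},\qquad\text{while}\qquad D\simeq r^3+\frac{s^2}{r}.
\]
For small $\eps$ it follows that $\log r(t)\ge\log r(0)-1$ for all $t$. This contradicts $r\to0$.
\end{proof}

\subsection{Stability analysis}

The symmetries of the model turn the local results into global ones.

\begin{lemma}\label{lem:global}
Let Assumption~\ref{as:hover} and one of (C1)--(C3) hold. If a nonempty compact set $\Z\subseteq\Z_0$ is LAC, then it is GAC.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of states from which some solution converges to $\Z$. It contains the $\delta$-neighborhood $\mathcal N$ of $\Z$ for some $\delta>0$, and it contains every state that can be steered into $\mathcal A$.

If a convergent solution is translated in $p$ by less than $\delta/2$, it enters $\mathcal N$. So $\mathcal A$ is invariant under these translations, and by iteration under all of them. The map $(p,v)\mapsto(p+tv_0,v+v_0)$ also preserves solutions. For $|v_0|<\delta/2$, the image of a convergent solution enters a translate of $\mathcal N$, which lies in $\mathcal A$. Iterating, we see that membership in $\mathcal A$ depends only on $(q,\omega)$. Next, $q\mapsto q_0\otimes q$ preserves solutions of the rotational equations. For $q_0$ within $\delta/2$ of the identity, the image of a convergent solution enters the projection of $\mathcal N$ on $(q,\omega)$. These $q_0$ generate $\mathbb S^3$, so membership depends only on $\omega$. It remains to make $\omega$ small.

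The drift of $\dot h=h\times Kh+Mu$ preserves volume and $|h|$, so its recurrent points are dense by Poincar\'e's theorem. Its double bracket with constant fields $b_i,b_j$ is the constant field $b_i\times Kb_j+b_j\times Kb_i$. This equals $2\alpha b_3$ for $(i,j)=(1,1)$ and $(-\alpha,\kappa,\beta)$ for $(i,j)=(1,3)$. So Fact~\ref{fact:rec} applies under (C1), under (C2) with $\kappa\ne0$, and under (C3).

Under (C2) with $\kappa=0$, let $Mu$ be a negative multiple of the projection of $\omega$ on $\im M$. The kinetic energy does not increase, so this input is admissible if the multiple is small. By the invariance principle, $\omega$ approaches a set of torque-free motions with $\omega$ parallel to $b_2$. Such a motion has constant energy, hence constant $\omega$, and so $\omega\times J\omega=0$. Since $b_2$ is not principal, this forces $\omega=0$.
\end{proof}

We can now state the main result.

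\begin{theorem}\label{th:main}
Consider plant~\eqref{eq:plant} under Assumptions~\ref{as:hover} and~\ref{as:one}.
\begin{enumerate}
\item If one of (C1)--(C3) holds, then for every closed ball $\U_0\subseteq\U$ of positive radius centered at $\bar u$, some hybrid state feedback with values in $\U_0$ renders $\Z_0$ globally asymptotically stable.
\item Otherwise $\Z_0$ is not LAC, even for $\U=\R^n$, and no feedback renders it locally asymptotically stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 2 is Proposition~\ref{prop:nec}. For item 1, apply Propositions~\ref{prop:two} and~\ref{prop:one} and Lemma~\ref{lem:global} with $\U_0$ in place of $\U$. They show that $\Z_0$ is GAC. To obtain an open state space, extend~\eqref{eq:plant} to $q\in\R^4\setminus\{0\}$ by using $R(q/|q|)$ and adding $(1-|q|^2)q$ to $\dot q$. Then $q/|q|$ obeys the original kinematics and $|q|$ tends monotonically to one. So $\Z_0$ is GAC for the extended system. Fact~\ref{fact:hybrid} provides the feedback, which we restrict to the invariant set $|q|=1$.
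\end{proof}

\begin{remark}
Under (C1), and under (C2) with $\kappa\ne0$, the proofs steer every state to rest in finite time. In the other positive cases exponential stabilization is impossible, because some initial states force $\int_0^\infty|\omega|=\infty$ along $\eps$-solutions. For rank two this follows from~\eqref{eq:hess}. For rank one, a finite integral would make all late intervals windows, and~\eqref{eq:window} would keep $r$ away from zero. Under (C3) the state converges to the set $\Z_0$, so $\omega\to0$, but the heading need not have a limit.
\end{remark}

\subsection{Extension}

As in~\cite{MCZF}, one may also prescribe the orientation. Given $q_r$ with $R(q_r)d=e_3$, let $\Z_r$ consist of the two points of $\Z_0$ with $q=\pm q_r$. Assumption~\ref{as:one} is not needed here.

\begin{theorem}\label{th:pose}
Let Assumption~\ref{as:hover} hold. Under (C1) or (C2), some hybrid state feedback, with values in any prescribed neighborhood of $\bar u$, renders $\Z_r$ globally asymptotically stable. Otherwise $\Z_r$ is not LAC, even for $\U=\R^n$.
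\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:two}, Lemma~\ref{lem:global} and Fact~\ref{fact:hybrid}, as before. For the second, the conserved quantities in the proof of Proposition~\ref{prop:nec} settle the ranks zero and two. Suppose that $\rk M=1$ and that $\Z_r$ is LAC. Set $\tilde d=k/|k|$ and $\tilde\Gamma=R^\top R(q_r)\tilde d$. Along $\eps$-solutions, $\tilde\Gamma$ obeys~\eqref{eq:Gamma} and $\tilde\Gamma-\tilde d=O(\eps)$. Steps~1 and~2 of that proof use no other property of $\Gamma$ and $d$. They show that $J\tilde d$ is not parallel to $b_1$, which is false.
\end{proof}

\section{Examples}\label{sec:examples}

Place $n\in\{2,3\}$ identical propellers, all spinning in the same sense, at the body-frame positions $p_i=l\rho_i$, where $l>0$ and $\rho_i=(\cos\frac{2\pi i}{n},\sin\frac{2\pi i}{n},0)$. Let $t_i=e_3\times\rho_i$ and $\delta=c_\tau/c_f$, and fix the spinning axes as
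\[
z_i=\frac{le_3-\delta t_i}{\sqrt{l^2+\delta^2}} .
\]
By~\eqref{eq:columns}, the columns of $M$ are $-c_f\sqrt{l^2+\delta^2}\;t_i$. Equal positive inputs give zero moment and a force along $d=e_3$. So Assumption~\ref{as:hover} holds for $\U=[0,u_{\max}]^n$ as soon as the maximal lift exceeds the weight.

For $n=3$ we have $\im M=e_3^\perp$. Both $\Z_0$ and $\Z_r$ are globally stabilizable unless $J$ is symmetric about $e_3$, in which case neither is locally stabilizable.

For $n=2$ we have $a=e_2$. Take, in any unit of inertia,
\[
J=\begin{bmatrix}3&1&0\\1&3&0\\0&0&j\end{bmatrix},\qquad2<j<6 .
\]
The principal moments are $2$, $4$ and $j$. Assumption~\ref{as:one} and items (a) and (c) hold, and $J_*=j$. So $\Z_0$ is globally stabilizable for $4<j<6$, and it is not locally stabilizable for $2<j\le4$.

Assumption~\ref{as:hover} implies $\rk M\le n-1$. The two theorems and these examples therefore give the following count.

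\begin{corollary}
Among platforms~\eqref{eq:plant}--\eqref{eq:columns} satisfying Assumption~\ref{as:hover}, the least number of propellers that allows asymptotic stabilization is two for $\Z_0$ and three for $\Z_r$. Both values are attained globally, with bounded unidirectional thrusts.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Full moment authority is not necessary for stabilizing a multi-rotor to static hovering. Under Assumptions~\ref{as:hover} and~\ref{as:one}, the exact requirement is one of (C1)--(C3), and local and global stabilizability coincide. Condition (C2) is generic among rank-two platforms. Condition (C3) contains equalities, so it must be enforced by design, for instance through the half-turn symmetry of the example.

Two cases with $\rk M=1$ are not decided here. The first is that of flat bodies satisfying (C3). The second is that of platforms with $\dim F(\ker M)=2$ that satisfy (a) and (b) but not (c). Closed-form feedback laws for the rank-deficient platforms, and the effect of aerodynamic drag on the body, are also left for future work.

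\appendix
\section{Controllability of the linear part of~\eqref{eq:scaled}}

The components of $W$ and $\xi$ along $d$ form a double integrator driven by $\Phi$, decoupled from the rest. Identify $d^\perp$ with $\mathbb C$ through the basis $(b_1,d\times b_1)$, where $d=(0,\beta,K_{33})/\Omega$ and $\Omega^2=\beta^2+K_{33}^2$. The remaining equations, with input $S'$, are
\[
Y'=\kappa S+\alpha Y,\qquad G'=-i\Omega G+i(k_1S+k_2Y),\qquad W'=-i\Omega W-gG,\qquad\xi'=-i\Omega\xi+W,
\]
where $k_1=K_{11}+i\alpha K_{33}/\Omega$ and $k_2=\alpha+i(K_{22}K_{33}-\beta^2)/\Omega$. The eigenvalues are $0$, $\alpha$ and $\pm i\Omega$, each with a single Jordan block. The corresponding left eigenvectors are $S$, $\kappa S+\alpha Y$, the form
\[
G-\frac{ik_2}{\alpha+i\Omega}\,Y-\frac{(\alpha+i\Omega)k_1-\kappa k_2}{\Omega(\alpha+i\Omega)}\,S,
\]
and its conjugate. By the Hautus test, it suffices to check that $S$ has a nonzero coefficient in each of them. We know that $\kappa\ne0$. Expanding gives $(\alpha+i\Omega)k_1-\kappa k_2=i\Delta/\Omega$, with
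\[
\Delta=K_{11}\Omega^2+\alpha^2K_{33}-\kappa(K_{22}K_{33}-\beta^2)=(K_{33}\tr J-2)\det K .
\]
The second equality uses the fact that $\tr J\,\det K$ is the sum of the principal $2\times2$ minors of $K$. Since $K_{33}\ge1/J_3$ and $\tr J>2J_3$, we conclude that $\Delta>0$.

\end{document}
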